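# A Short Proof of the Regret Bound for Estimate-then-Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions are often made by estimating a model's parameters and then optimizing the fitted model. Tan and Frazier (2022) bound the resulting regret in terms of the mixed derivative of the objective. Their proof, like the textbook stability argument, first bounds the distance between the chosen and optimal decisions and then converts that distance into regret. We show that this detour is unnecessary. A suitable multiple of the fitted objective minus the true objective is still strongly convex, and the regret is at most the amount by which this one function can decrease. This proves their bound under the same assumptions and in a slightly stronger form. The stronger form also yields their high-probability bound from one Gaussian integral, in place of two cited concentration theorems.

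## 1 Introduction

Suppose that the cost $f(x,\theta^*)$ of a decision $x$ depends on an unknown parameter $\theta^*$. For instance:

- a retailer sets a price without knowing the demand curve;
- a utility schedules generation without knowing the load;
- a health authority allocates tests without knowing contact rates.

Estimate-then-optimize forms an estimate $\hat\theta$ and selects a minimizer $\hat x$ of $f(\cdot,\hat\theta)$. If $x^*$ minimizes the true cost, the regret is
$$R:=f(\hat x,\theta^*)-f(x^*,\theta^*).$$
The main theorem of Tan and Frazier (2022, Theorem 3.4) bounds $R$ in terms of $\hat\theta-\theta^*$. Their Theorem 4.4 turns it into a high-probability bound for sub-Gaussian errors.

This note gives a simpler, self-contained proof of both theorems. Let $\rho$ bound the curvature of the fitted objective from below, and let $\beta_1$ bound that of the true objective from above. The idea is to look at
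$$g(x):=\frac{2\beta_1}{\rho}\,f(x,\hat\theta)-f(x,\theta^*).$$
Between $x^*$ and $\hat x$, this function falls by at least $R$. But it has curvature at least $\beta_1$ and is nearly flat at $x^*$, so it cannot fall far.

Section 2 compares this argument with earlier ones. Sections 3 and 4 state the deterministic and high-probability bounds, and Section 5 recovers the resulting design criterion. Section 6 gives two examples, and Section 7 concludes. The proofs are in Appendix A.

## 2 Related Work

The closest work is Tan and Frazier (2022), to whom the assumptions, the two theorems and the design criterion are due. We know of no other written proof of their theorems. They use two Taylor expansions to obtain an inequality with $\hat x-x^*$ on both sides. They square it, set aside the case $\hat x=x^*$, and divide to bound $\|\hat x-x^*\|^2$. A third expansion converts this distance into regret. Foster and Syrgkanis (2019, Theorem 1) follow a similar route when the mixed derivative vanishes.

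The shortest alternative we know uses the classical stability of minimizers; see Bonnans and Shapiro (2000, Section 4.4), or Hong, Huang and Li (2026, Lemma EC.6) for a recent use. It avoids the squaring but still needs three estimates: one for the perturbation of the gradient, one for the distance between minimizers, and one for the regret in terms of that distance. Our proof keeps the first and replaces the other two by a single expansion of $g$. It never bounds the distance, so it needs no division by it and no case distinction. It also allows $\beta_1$ to be replaced by a comparison of the two Hessians (Section 6.2).

The choice of $g$ adapts known ideas. Comparing an excess risk with twice its empirical version is a standard device in least-squares regression (Györfi et al., 2002, Chapter 11). Liang, Rakhlin and Sridharan (2015) likewise let an empirical quadratic term outweigh the true one and then maximize a linear term minus a quadratic. Convexity of a multiple of one function minus another is the relative smoothness of Bauschke, Bolte and Teboulle (2017) and Lu, Freund and Nesterov (2018). Our contribution is to use these ideas to shorten the present proof.

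For their high-probability bound, Tan and Frazier cite concentration of the Gaussian norm (Vershynin, 2018) and the quadratic-form inequality of Hsu, Kakade and Zhang (2012). We invoke neither result. We do borrow the Gaussian averaging step of Hsu, Kakade and Zhang, but need it at only one value of the exponential parameter. Their series estimate and their optimization over that parameter are therefore unnecessary.

## 3 General Regret Bound for Estimate-then-Optimize

Decisions lie in a set $\mathbb X\subseteq\mathbb R^d$, which need not be convex, and $\theta^*,\hat\theta\in\Theta\subseteq\mathbb R^p$. Let $x^*(\theta)$ minimize $f(\cdot,\theta)$ over $\mathbb X$, and put $x^*=x^*(\theta^*)$ and $\hat x=x^*(\hat\theta)$. We write $\mathcal S(z,z')$ for the segment joining $z$ and $z'$. The function $f$ is smooth, including along the segments that appear below. Vectors carry the Euclidean norm $\|\cdot\|$ and matrices the operator norm $\|\cdot\|_2$. Set
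$$H(x,\theta):=\nabla_x^2f(x,\theta),\qquad D:=\frac{\partial^2 f}{\partial x\,\partial\theta}(x^*,\theta^*)\in\mathbb R^{d\times p},\qquad \Delta:=\hat\theta-\theta^*.$$
The expression $D_\theta^2D_xf(x,\theta)[u,v,v]$ denotes the derivative of $f$ taken once in $x$ along $u$ and twice in $\theta$ along $v$.

The hypotheses are those of Tan and Frazier, with their numbering.

**Assumption 3.1 (First Order Optimality).** $\nabla_xf(x^*,\theta^*)=0$.

**Assumption 3.2 (Strong Convexity).** There are $\rho>0$ and neighborhoods $B_\theta$ of $x^*(\theta)$ such that
$$(x-x^*)^\top H(\bar x,\theta)(x-x^*)\ge\rho\|x-x^*\|^2$$
whenever $\theta\in\Theta$, $x\in B_\theta$ and $\bar x\in\mathcal S(x,x^*)$.

**Assumption 3.3 (Higher Order Smoothness).** There are $\beta_1,\beta_2\ge0$ such that, whenever $x\in\mathbb X$, $\bar x\in\mathcal S(x,x^*)$, $\theta\in\Theta$ and $\bar\theta\in\mathcal S(\theta,\theta^*)$,

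- (a) $(x-x^*)^\top H(\bar x,\theta^*)(x-x^*)\le\beta_1\|x-x^*\|^2$;
- (b) $\big|D_\theta^2D_xf(x^*,\bar\theta)[x-x^*,\theta-\theta^*,\theta-\theta^*]\big|\le\beta_2\|x-x^*\|\,\|\theta-\theta^*\|^2$.

We use the two curvature conditions only at $x=\hat x$. With $h:=\hat x-x^*$, they read
$$h^\top H(\bar x,\hat\theta)h\ge\rho\|h\|^2,\qquad h^\top H(\bar x,\theta^*)h\le\beta_1\|h\|^2\qquad\text{for }\bar x\in\mathcal S(\hat x,x^*).\tag{1}$$
The original Assumption 3.2 can also be read with $x^*(\theta)$ in place of $x^*$. In that reading, the first inequality follows by taking $x=x^*\in B_{\hat\theta}$, so the theorem below covers both.

**Theorem 3.4.** *If Assumptions 3.1–3.3 hold and $x^*\in B_{\hat\theta}$, then*
$$R\;\le\;\frac{2\beta_1}{\rho^2}\Big(\|D\Delta\|+\frac{\beta_2}{2}\|\Delta\|^2\Big)^2\;\le\;\frac{4\beta_1}{\rho^2}\Big(\|D\Delta\|^2+\frac{\beta_2^2}{4}\|\Delta\|^4\Big).\tag{2}$$

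The rightmost expression is exactly Tan and Frazier's bound.

## 4 Regret Bound for Linear Transformations of sub-Gaussian Random Vectors

Now let $\hat\theta$ be random. As in Hsu, Kakade and Zhang (2012), we call $X$ sub-Gaussian with parameter 1, written $X\sim\mathrm{subG}(1)$, if $\mathbb E\,e^{v^\top X}\le e^{\|v\|^2/2}$ for every vector $v$. The next two hypotheses are again Tan and Frazier's.

**Assumption 4.1.** For a sample of size $n$, the error is $\Delta=n^{-1/2}\Sigma^{1/2}X$, where $\Sigma$ is positive definite and $X\sim\mathrm{subG}(1)$.

**Assumption 4.2.** The parameters $\theta$ with $x^*\in B_\theta$ form an open set.

This set contains $\theta^*$, and hence a closed ball of some radius $r>0$ about $\theta^*$. Define
$$M:=\frac{D\Sigma D^\top}{n},\qquad a_n:=2\operatorname{Tr}M+4\|M\|_2\log n,\qquad b_n:=\frac{2\operatorname{Tr}\Sigma+4\|\Sigma\|_2\log n}{n},$$
$$\alpha:=\exp\Big(\frac{\operatorname{Tr}\Sigma}{2\|\Sigma\|_2}\Big),\qquad \beta:=\frac{r^2}{4\|\Sigma\|_2}.$$
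One tail estimate controls everything we need.

**Lemma 4.3.** *Let $X\sim\mathrm{subG}(1)$, let $A$ be a matrix, and put $Q=AA^\top$. For every real $t$,*
$$\mathbb P\big(\|AX\|^2>2\operatorname{Tr}Q+4\|Q\|_2\,t\big)\le e^{-t}.$$

Together with the first inequality in (2), this gives the following theorem.

**Theorem 4.4.** *Suppose that Assumptions 3.1–3.3, 4.1 and 4.2 hold. For every $n\ge1$, with probability at least $1-\alpha e^{-\beta n}-2/n$,*
$$R\le\frac{2\beta_1}{\rho^2}\Big(\sqrt{a_n}+\frac{\beta_2}{2}b_n\Big)^2=\frac{4\beta_1}{\rho^2}\big(\operatorname{Tr}M+2\|M\|_2\log n\big)+O\Big(\Big(\frac{\log n}{n}\Big)^{3/2}\Big).\tag{3}$$
*The remainder is described as $n\to\infty$ with the problem fixed. Once $b_n\le r^2$, the probability is at least $1-2/n$.*

Tan and Frazier's Theorem 4.4 has the same form of failure probability, and its bound is
$$\frac{4\beta_1}{\rho^2}\Big(\operatorname{Tr}M+2\sqrt{\operatorname{Tr}(M^2)\log n}+2\|M\|_2\log n\Big)+o(\operatorname{Tr}M\cdot\log n).$$
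For $D\ne0$, the remainder in (3) is $o(\operatorname{Tr}M\cdot\log n)$. Thus (3) implies their bound and shows that its square-root term can be deleted.

Their statement tacitly requires $D\neq0$. For $f(x,\theta)=\frac12(x-\theta^2)^2$ and $\theta^*=0$, one has $M=0$ but $R=\hat\theta^4/2$. The bound (3) remains valid in that case.

## 5 Application to Experimental Design

Tan and Frazier propose choosing the experiment, and hence $\Sigma$, to minimize $\operatorname{Tr}(D\Sigma D^\top)/n$. Theorem 4.4 supports the same criterion. Since $\|M\|_2\le\operatorname{Tr}M$, the leading term of (3) is at most
$$\frac{4\beta_1}{\rho^2}\,(1+2\log n)\,\frac{\operatorname{Tr}(D\Sigma D^\top)}{n},$$
with equality when the decision is a scalar.

## 6 Examples

### 6.1 Sharpness of the Constants

The shorter proof loses nothing in (2). Fix $0<\rho\le\beta_1$ and $\beta_2>0$. Take $\Theta=[0,1]$, $\theta^*=0$, $\hat\theta=1$ and
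$$f(x,\theta)=\frac{(1-\theta)\beta_1+\theta\rho}{2}\,x^2-\frac{\beta_2}{2}(\theta+\theta^2)\,x.$$
Put $m=\beta_2/\rho$, choose $0<\eta<m/2$, and let $\mathbb X=(-\infty,\eta]\cup[2m-2\eta,\infty)$. Then $x^*=0$ and $D=-\beta_2/2$, and Assumptions 3.1–3.3 hold with $B_\theta=\mathbb R$.

The fitted objective is $\frac\rho2(x-m)^2$ plus a constant, so $\hat x=2m-2\eta$ and $R=2\beta_1(m-\eta)^2$. As $\eta\to0$, the regret tends to $2\beta_1\beta_2^2/\rho^2$, which is the common value of the two bounds in (2). Neither constant can therefore be lowered for general feasible sets. For convex feasible sets, a smaller constant is possible (Remark A.2).

### 6.2 An Objective with Unbounded Curvature

Let $f(x,\theta)=q(x)-\theta^\top x$ on $\mathbb R^d$, with $\nabla^2q\succeq\rho I$. Here $D=-I$ and $\beta_2=0$, and the true and fitted Hessians coincide. Remark A.1 applies with $\kappa=1$ and gives $R\le2\|\Delta\|^2/\rho$, however large the curvature of $q$ is.

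For $q(x)=\cosh x$ on $\mathbb R$, no finite $\beta_1$ makes $R\le\frac{\beta_1}{2}\|\hat x-x^*\|^2$ true for all $\hat\theta$. The last step of the stability argument then fails, while the argument through $g$ still applies.

## 7 Conclusion

Tan and Frazier's regret bound follows from the strong convexity of one weighted difference of objectives, without any stability estimate for the minimizer. Keeping the bound in the form of a perfect square leaves enough room to deduce the sub-Gaussian version from an elementary moment calculation.

The argument is local in the same sense as the original: it needs the fitted objective to be strongly convex between the two decisions. It says nothing about estimation errors large enough to move the minimizer into a different basin.

## A Proofs

### A.1 Proof of Theorem 3.4

*Proof.* Put $\kappa=\beta_1/\rho$, $\varepsilon=\|D\Delta\|+\frac{\beta_2}{2}\|\Delta\|^2$ and $g=2\kappa f(\cdot,\hat\theta)-f(\cdot,\theta^*)$. By (1), $h^\top\nabla^2g\,h\ge\kappa\rho\|h\|^2$ on $\mathcal S(\hat x,x^*)$.

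Apply Taylor's theorem to the scalar function $\theta\mapsto h^\top\nabla_xf(x^*,\theta)$, which vanishes at $\theta^*$ by Assumption 3.1. For some $\bar\theta\in\mathcal S(\hat\theta,\theta^*)$,
$$h^\top\nabla g(x^*)=2\kappa\,h^\top\nabla_xf(x^*,\hat\theta)=2\kappa\Big(h^\top D\Delta+\tfrac12D_\theta^2D_xf(x^*,\bar\theta)[h,\Delta,\Delta]\Big)\ge-2\kappa\varepsilon\|h\|,$$
where the inequality uses Cauchy–Schwarz and Assumption 3.3(b). Hence
$$R\;\le\;g(x^*)-g(\hat x)\;\le\;\kappa\Big(2\varepsilon\|h\|-\frac{\rho}{2}\|h\|^2\Big)\;\le\;\frac{2\kappa\varepsilon^2}{\rho}.\tag{4}$$
The three steps use, in order, $f(\hat x,\hat\theta)\le f(x^*,\hat\theta)$, Taylor's theorem for $g$ at $x^*$, and $(\rho\|h\|-2\varepsilon)^2\ge0$. This is the first bound in (2). The second follows from $(a+b)^2\le2a^2+2b^2$. ∎

The next two remarks are not needed for either theorem.

**Remark A.1.** The constant $\beta_1$ was used only to bound the curvature of $g$. Replace Assumption 3.3(a) by the condition that, for some $\kappa\ge0$,
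$$h^\top H(\bar x,\theta^*)h\le\kappa\,h^\top H(\bar x,\hat\theta)h\qquad\text{for all }\bar x\in\mathcal S(\hat x,x^*).$$
With this $\kappa$ we again have $h^\top\nabla^2g(\bar x)\,h\ge\kappa\,h^\top H(\bar x,\hat\theta)h\ge\kappa\rho\|h\|^2$, so (4) holds unchanged.

**Remark A.2.** If $\mathbb X$ is convex, the classical stability argument gives the smaller bound $\beta_1\varepsilon^2/(2\rho^2)$, and so does ours. In that case, optimality of $\hat x$ and (1) give $f(x^*,\hat\theta)-f(\hat x,\hat\theta)\ge\frac\rho2\|h\|^2$. The function $g_1=\kappa f(\cdot,\hat\theta)-f(\cdot,\theta^*)$ is convex on $\mathcal S(\hat x,x^*)$, so
$$R+\tfrac{\kappa\rho}{2}\|h\|^2\le g_1(x^*)-g_1(\hat x)\le-h^\top\nabla g_1(x^*)\le\kappa\varepsilon\|h\|.$$
Therefore $R\le\kappa\varepsilon^2/(2\rho)$. The example of Section 6.1 attains this bound when $\mathbb X=\mathbb R$.

### A.2 Proof of Lemma 4.3

*Proof.* The event is empty if $A=0$. Otherwise, rescale $A$ so that $\|Q\|_2=1$, and let $\lambda_i\in[0,1]$ be the eigenvalues of $Q$. Let $Z$ be a standard normal vector independent of $X$. By Tonelli's theorem, we may integrate $e^{Z^\top AX/\sqrt2}$ over either variable first, which gives
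$$\mathbb E\,e^{\|AX\|^2/4}=\mathbb E\,e^{Z^\top AX/\sqrt2}\le\mathbb E\,e^{Z^\top QZ/4}=\prod_i\Big(1-\frac{\lambda_i}{2}\Big)^{-1/2}\le e^{(\operatorname{Tr}Q)/2}.$$
The last step uses $(1-\lambda/2)^{-1}\le1+\lambda\le e^\lambda$ for $\lambda\in[0,1]$. Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 4.4

*Proof.* Apply Lemma 4.3 to $A=n^{-1/2}D\Sigma^{1/2}$ with $t=\log n$. Then apply it to $A=n^{-1/2}\Sigma^{1/2}$ with $t=\log n$ and with $t=\beta n-\log\alpha$. This gives
$$\mathbb P(\|D\Delta\|^2>a_n)\le\frac1n,\qquad\mathbb P(\|\Delta\|^2>b_n)\le\frac1n,\qquad\mathbb P(\|\Delta\|^2>r^2)\le\alpha e^{-\beta n}.$$
If $b_n\le r^2$, the third event is contained in the second and need not be counted.

Outside these events, $x^*\in B_{\hat\theta}$, and the first bound in (2) gives the inequality in (3). Expanding the square gives the stated remainder, because $a_n$ and $b_n$ are both $O(n^{-1}\log n)$. ∎
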